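# How Small Can the Bandwidth Be in Non-parametric Sieve Empirical Likelihood?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A regression function of one variable, lying in a Hölder ball of order $s>1$, is estimated by sieve empirical likelihood with a compactly supported kernel and a bandwidth $h\asymp n^{-\eta}$. Under moment and identification conditions that admit vector-valued and discontinuous restriction functions, the rate $n^{-s/(2s+1)}$ is attained when $1/(2s+1)\le\eta\le(s+1)/(2s+1)$. The right end point cannot be raised. Beyond it, in median regression with a positive Lipschitz error density, the error has exact order $(n^2h)^{-s/(3s+1)}$ at every inner point of the parameter space. For other quantiles an explicit bias of order $(nh)^{-2}$ takes over when $\eta>(4s+2)/(5s+2)$, unless a kernel constant vanishes, while the extended generalized least squares estimator has a bias of order $(nh)^{-1}$. For the LeBlanc–Crowley quantile estimator with the Epanechnikov kernel, both end points are sharp.

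*Key words:* bandwidth, conditional equations, cube root asymptotics, lower bound, quantile regression, sieve empirical likelihood

## 1. Introduction

A regression function can often be described by conditional equations when no likelihood is available. Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$ with $X\in[0,1]$, and suppose that

$$E[G(Y,\theta_o(X))\mid X]=0, \tag{1}$$

where $G$ is known and $\theta_o$ has smoothness $s>1$. Zhang & Gijbels (2003) estimated $\theta_o$ by maximizing the sieve empirical likelihood (SEL), a sum of local empirical log-likelihoods computed with a bandwidth $h\asymp n^{-\eta}$.

For Lipschitz $G$, their theorem 5 gives the optimal rate $n^{-s/(2s+1)}$ of Stone (1982) when $s\ge4$. For $s=2$ and $3$ they report the exponents $0.276$ and $0.411$, which fall short of $2/5$ and $3/7$. Three questions remain.

(*a*) Is Stone's rate attained for every $s>1$?

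(*b*) Is it attained for discontinuous $G$, which their parametric theory allows?

(*c*) How small may $h$ be before the rate is lost, and what rate replaces it?

The answers involve three exponents,

$$\eta_1=\frac1{2s+1},\qquad \eta_2=\frac{s+1}{2s+1},\qquad \eta_3=\frac{4s+2}{5s+2}.$$

Under the conditions in appendix A, the answer to (*a*) and (*b*) is yes for $\eta_1\le\eta\le\eta_2$. Our main result is that no theorem of this generality can go past $\eta_2$. We prove this by finding the exact order of the error in quantile regression.

The reason for the loss is as follows. The criterion is roughly a sum of squared local averages of $G$, and these averages are noisy even at $\theta_o$. Moving $\theta$ by $\delta$ changes a random number of residual signs, and this number multiplies the noise. On an interval of length $b$ the criterion therefore fluctuates by $(b\delta/h)^{1/2}$, while its mean rises by $nb\delta^2$. A Hölder ball permits separate moves on intervals of length $b=\delta^{1/s}$, and the two effects balance at $\delta=(n^2h)^{-s/(3s+1)}$.

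We also treat two criteria that Zhang and Gijbels relate to SEL: the likelihood of LeBlanc & Crowley (1995), abbreviated LC, and the extended generalized least squares (EGLS). For quantiles other than the median, SEL and EGLS have different rates as soon as $\eta>\eta_2$.

Several earlier works bear on these results. For a finite dimensional parameter, Kitamura *et al.* (2004), Otsu (2008) and Lavergne & Patilea (2013) give sufficient conditions on the bandwidth. For unknown functions, the closest results are those of Otsu (2011) and Chen & Pouzo (2012), the latter allowing non-smooth residuals. Their rates include the error made in estimating the conditional expectation in (1). Here that error is of order at least $(nh)^{-1/2}$, so such bounds do not yield Stone's rate for any $\eta>\eta_1$. We know of no earlier lower bound for the non-parametric estimators in that range.

The product of a non-zero moment and a rough increment also produces the cube root rate of Kim & Pollard (1990) in misspecified GMM (Hong & Li, 2024; Kang *et al.*, 2025). Our model is correctly specified, and sampling noise plays the role of the misspecification. The bias caused by many moments is studied by Han & Phillips (2006), and its first order cancellation by empirical likelihood is due to Newey & Smith (2004). The remaining $(nh)^{-2}$ term has relatives in Harris (1975) and Sartori (2003). Locating an estimator by comparing suprema over balls is an idea found in Birgé & Massart (1993) and Chatterjee (2014).

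Section 2 defines the estimators, section 3 states the results, and sections 4 and 5 contain examples and discussion. Conditions and proofs are in the appendices. We write $N=nh$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2[0,1]$ norm. The relation $Z_n\asymp_p a_n$ means that both $Z_n/a_n$ and $a_n/Z_n$ are $O_p(1)$.

## 2. Sieve empirical likelihood

### 2.1. Definition

Let $w_j(x)=K((x_j-x)/h)/\sum_lK((x_l-x)/h)$ and $w_{ji}=w_j(x_i)$. Put

$$G_j(\theta)=G(y_j,\theta(x_j)),\qquad A_i=\sum_jw_{ji}G_j,\qquad S_i=\sum_jw_{ji}G_jG_j^\top .$$

For each $i$, let $(\hat q_{ji})_j$ maximize $\sum_jw_{ji}\log q_{ji}$ among probability vectors with $\sum_jq_{ji}G_j=0$. The three criteria are

$$Q_{\rm SEL}=\sum_{i,j}w_{ji}\log\frac{w_{ji}}{\hat q_{ji}},\qquad Q_{\rm LC}=\sum_i\log\frac{w_{ii}}{\hat q_{ii}},\qquad Q_{\rm EGLS}=\frac12\sum_iA_i^\top S_i^{-1}A_i .$$

An undefined value is taken as $+\infty$. For each criterion $Q$, the estimator is any $\hat\theta$ in the parameter space $\Theta$ with $Q(\hat\theta)\le\inf_\Theta Q+1$.

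### 2.2. Quantile restrictions

Let $G(y,t)=I(y\le t)-q$ with $0<q<1$, and put $v=q(1-q)$. If $0<q+A_i<1$, then $\hat q_{ji}/w_{ji}$ equals $q/(q+A_i)$ when $y_j\le\theta(x_j)$, and $(1-q)/(1-q-A_i)$ otherwise. Each criterion then has the exact form

$$Q(\theta)=\sum_i\{\varphi(A_i)+\lambda(G_i-A_i)\varphi'(A_i)\}, \tag{2}$$

with $\lambda=1$ for LC and $\lambda=0$ otherwise. For SEL and LC,

$$\varphi(A)=(q+A)\log\frac{q+A}{q}+(1-q-A)\log\frac{1-q-A}{1-q}.$$

For EGLS, $\varphi(A)=A^2/[2\{v+(1-2q)A\}]$. In all cases $\varphi''(0)=1/v$.

## 3. Asymptotic properties

Conditions **(X)**, **(K)** and **(S)** of appendix A are assumed throughout. In particular $s>1$ and $0<\eta<1$.

### 3.1. General restrictions

**Theorem 1**

*Under* **(G1)**–**(G3)**, *the SEL estimator satisfies*

$$\|\hat\theta-\theta_o\|=O_p\big(h^s+n^{-s/(2s+1)}+N^{-1}\big).$$

*In particular, it attains Stone's rate when $\eta_1\le\eta\le\eta_2$.*

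For a particular smooth restriction the range can be longer.

**Proposition 1**

*Let $G(y,t)=y-t$. Suppose that, given $X=x$, the error $Y-\theta_o(x)$ is symmetric, with each moment bounded in $x$ and variance bounded away from zero. Then the SEL estimator attains Stone's rate for all $\eta_1\le\eta<1$.*

### 3.2. Exact rates for quantiles

Define

$$\delta_n=\max\{n^{-s/(2s+1)},\ (n^2h)^{-s/(3s+1)}\}.$$

The second term dominates by a power of $n$ when $\eta>\eta_2$.

**Theorem 2**

*Under* **(Q)**, *we have $\|\hat\theta-\theta_o\|\asymp_p\delta_n$ in each of the following cases:*

(*i*) *$q=1/2$ and $\eta_1<\eta<1$, for all three estimators;*

(*ii*) *$q\ne1/2$ and $\eta_1<\eta\le\eta_3$, for SEL and LC;*

(*iii*) *$q\ne1/2$ and $\eta_1<\eta\le\eta_2$, for EGLS.*

*Remark 1.* The lower bound holds at each fixed distribution satisfying the conditions. No least favourable sequence is involved.

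For still smaller bandwidths the error is asymptotically deterministic. Let $\kappa_r=\int K^r$ and

$$\chi_{\rm SEL}=\frac{\kappa_2^2}4-\frac{\kappa_3}6,\qquad \chi_{\rm LC}=\frac{\kappa_3}3-\frac{\kappa_2^2}4-\frac{(K(0)-\kappa_2)^2}2 .$$

Write $f$ for the density of $X$, and $f_e(z|x)$ for the conditional density of $Y-\theta_o(X)$.

**Theorem 3**

*Assume* **(Q)** *and $q\ne1/2$. The following limits hold in probability in $L_2[0,1]$. For SEL and LC, with $\eta>\eta_3$ and the corresponding $\chi$,*

$$N^2(\hat\theta-\theta_o)\to\frac{\chi\,(1-2q)}{v\,f(\cdot)^2f_e(0|\cdot)} .$$

*For EGLS, with $\eta>\eta_2$,*

$$N(\hat\theta-\theta_o)\to\frac{\kappa_2(1-2q)}{f(\cdot)f_e(0|\cdot)} .$$

The last result concerns wide bandwidths.

**Theorem 4**

*Under* **(Q)** *and $\eta\le\eta_1$, all three estimators have error $O_p(h^s)$. If $\eta<\eta_1$ and $\int K(z)\cos(\omega z)\,dz<0$ for some $\omega$, then the LC estimator satisfies $\|\hat\theta-\theta_o\|\asymp_p h^s$.*

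## 4. Examples

*Example 1 (Epanechnikov kernel).* For $K(z)=\frac34(1-z^2)_+$ we have $\chi_{\rm SEL}=9/350$ and $\chi_{\rm LC}=153/5600$, and the Fourier transform is negative at $2\pi$. Hence, under **(Q)** and for every $q$, LC attains Stone's rate if and only if $\eta_1\le\eta\le\eta_2$. Among $\eta\ge\eta_1$, SEL and EGLS attain it if and only if $\eta\le\eta_2$. For $s=2$ the error has exact order $n^{-\pi}$, with $\pi$ as follows.

| Range of $\eta$ | $q=1/2$, all three | $q\ne1/2$, SEL and LC | $q\ne1/2$, EGLS |
|---|---|---|---|
| $(1/5,\,3/5]$ | $2/5$ | $2/5$ | $2/5$ |
| $(3/5,\,5/6]$ | $2(2-\eta)/7$ | $2(2-\eta)/7$ | $1-\eta$ |
| $(5/6,\,1)$ | $2(2-\eta)/7$ | $2(1-\eta)$ | $1-\eta$ |

*Example 2 (Mean regression).* For $G=y-t$, theorem 1 applies when each conditional error moment is bounded and the conditional variance is bounded away from zero. It gives the exponents $2/5$ and $3/7$ for $s=2$ and $3$, the cases left open in remark 3 of Zhang & Gijbels (2003).

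*Example 3 (One sample, two restrictions).* Let $Y=\theta_o(X)+e$, with $e$ standard normal and independent of $X$. The mean and median restrictions identify the same function. For $\eta>\eta_2$, SEL attains Stone's rate with the first and misses it by a power of $n$ with the second.

## 5. Discussions

### 5.1. Bandwidth

At $\eta=\eta_2$ each window holds about $n^{s/(2s+1)}$ observations, so the error of the estimator is only the square of the noise in a local average. Considerable undersmoothing is therefore harmless. As $s\to\infty$, $\eta_2$ decreases to $1/2$, the bound imposed for bounded $G$ in the parametric theorem 3 of Zhang & Gijbels (2003).

### 5.2. Conclusions

The entropy of $\Theta$ determines the rate of SEL over a range of bandwidths, and for discontinuous restrictions this range ends at $\eta_2$. We have not determined the exact rate of SEL or EGLS for $\eta<\eta_1$. Theorem 5 of Zhang and Gijbels admits some such bandwidths, and kernels of unbounded support, so theorem 1 does not contain it. At $\eta=\eta_1$ we prove only upper bounds. Multivariate predictors are not treated.

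## Appendix A. Technical conditions

Let $\ell$ be the largest integer below $s$. Let $\|\theta\|_{(s)}$ be the sum of $\max_{j\le\ell}\|\theta^{(j)}\|_\infty$ and the Hölder seminorm of $\theta^{(\ell)}$ of order $s-\ell$.

**(X)** $X$ has a continuous positive density $f$ on $[0,1]$.

**(K)** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, with $K(0)>0$ and $K'$ of bounded variation. The bandwidth satisfies $h\asymp n^{-\eta}$, with $0<\eta<1$.

**(S)** $\Theta\subset\{\theta:\|\theta\|_{(s)}\le L\}$ with $s>1$. For some $L_o>0$, $\Theta$ contains $\theta_o+u$ for every smooth $u$ with compact support in $(0,1)$ and $\|u\|_{(s)}\le L_o$.

Condition **(S)** holds at every inner point of the parameter space used by Zhang and Gijbels. In the next three conditions $t,t'\in[-L,L]$.

**(G1)** There is a function $\Gamma(y)\ge1+\sup_t|G(y,t)|$ such that, for every $r$ and all $x,t$ and $\epsilon>0$,

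$$E[\Gamma(Y)^r\mid X=x]\le C_r,\qquad E\Big[\Gamma(Y)^r\sup_{|t'-t|\le\epsilon}|G(Y,t')-G(Y,t)|\ \Big|\ X=x\Big]\le C_r\epsilon .$$

**(G2)** $E[G(Y,t)\mid X=x]=D(x,t)(t-\theta_o(x))$, where the vector $D$ is continuous and nowhere zero.

**(G3)** The smallest eigenvalue of $E[GG^\top(Y,\theta_o(x))\mid X=x]$ is bounded away from zero.

**(Q)** $G(y,t)=I(y\le t)-q$, equation (1) holds, and $f_e(z|x)$ is positive and Lipschitz in $(z,x)$ on $[-3L,3L]\times[0,1]$.

Condition **(Q)** implies **(G1)**–**(G3)**. Suprema are assumed measurable.

## Appendix B. Proofs

The constants $c,C>0$ do not depend on $n$, on $\theta$, or on the scale $\delta$ introduced below. Inequalities are asserted for large $n$. We write $u=\theta-\theta_o$ and $\|Z\|_{P,r}=(E|Z|^r)^{1/r}$, with $r\ge2$ an integer.

By Bernstein's inequality and the Borel–Cantelli lemma, almost surely, the number of design points in an interval $J\subset[0,1]$ is $(1+o(1))n\int_Jf$, uniformly over lengths at least $(\log n)^2/n$. We condition on such a design throughout. Then $w_j(x)\le C/N$ and $c\le\sum_iw_{ji}\le C$. For functions $g$ with a common Lipschitz constant,

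$$cn\|g\|^2-C\le\sum_ig(x_i)^2\le Cn\|g\|^2+C. \tag{3}$$

For an interval $I$, let $I^+$ be its $h$-neighbourhood in $[0,1]$. A *block* is an interval of length between $h$ and $2h$. We often use summation by parts: $|\sum_{x_j\in I}g(x_j)Z_j|$ is at most the supremum norm plus the total variation of $g$ on $I$, multiplied by the maximum of $|\sum_{x_j\in J}Z_j|$ over intervals $J\subset I$.

Let $H_j(\theta)$ list the monomials in $G_j(\theta)$ of degrees $1$ to $k$. Put $M_i=\sum_jw_{ji}H_j$, so that $A_i$ is a subvector of $M_i$. A *smooth criterion* is $Q=\sum_iT_i$ with

$$T_i=\Phi(M_i),\qquad \Phi(M)=A^\top\Lambda(M)A,$$

where $\Lambda$ is smooth, positive definite, and constant outside a compact set. Thus $\Phi\asymp|A|^2$, $|\nabla\Phi|\le C|A|$, and all higher derivatives are bounded. Under **(Q)** we also use the name for (2), when $\varphi$ has this form.

Put $d_j=EG_j(\theta)$ and $\bar d_i=EA_i(\theta)$. Define $\bar T_i$ by replacing $M_i$ and $G_i$ in $T_i$ by their means, and put $\bar Q=\sum_i\bar T_i$. Note that $\bar Q(\theta_o)=0$.

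Given a small $\delta>0$, divide $[0,1]$ into intervals $I$ of length $b=1/\lceil\delta^{-1/s}\rceil$. We always have $b\ge h$, and we put

$$m=b/h,\qquad a_I=\delta+\sup_{I^+}|u|,\qquad \nu=\delta+\|u\|.$$

Lemmas 1–6 prepare for theorem 1.

**Lemma 1**

*Let $Z_1,\dots,Z_p$ be independent processes on a common index set, with envelopes $F_l$ and $\sum_lEF_l^2\le\sigma^2$. Suppose that, for each $\epsilon\in(0,1]$, the index set is covered by $\exp(C\epsilon^{-1/s})$ subsets, on each of which $\sum_lE(\operatorname{osc}Z_l)^2\le\sigma^2\epsilon$. Then*

$$\Big\|\sup\Big|\sum_l(Z_l-EZ_l)\Big|\Big\|_{P,r}\le C_r\Big\{\sigma+\Big(\sum_lEF_l^r\Big)^{1/r}\Big\}.$$

*Proof.* For $p$ i.i.d. summands with envelope $F$, theorems 2.14.2 and 2.14.5 of van der Vaart & Wellner (1996) bound the left side by a multiple of

$$\sqrt p\int_0^{\|F\|_{P,2}}\{1+\log N_{[\,]}(z)\}^{1/2}dz+p^{1/r}\|F\|_{P,r},$$

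where $N_{[\,]}$ is the $L_2$ bracketing number. Apply this to $p$ independent draws of a uniform label $l$ together with a copy of $Z_l-EZ_l$. Since $\int_0^1z^{-1/s}dz<\infty$, their sum obeys the stated bound.

Let the first draw with label $l$ use $Z_l$ itself. Given $Z_1,\dots,Z_p$, the sum has mean $\{1-(1-1/p)^p\}\sum_l(Z_l-EZ_l)$. The factor exceeds $1/2$, and Jensen's inequality finishes the proof. ∎

**Lemma 2**

*Assume* **(G2)**. *We have $\sum_Iba_I^2\asymp\nu^2$. For $a\ge\delta$, the set $\{\theta\in\Theta:a_I\le a\}$ is covered by $\exp(C\epsilon^{-1/s})$ sets of uniform diameter $\epsilon a$ on $I^+$. If $x_i\in I$ and $|x_j-x_i|\le h$, then*

$$|d_j-d_i|\le Ca_I\{m^{-1}+o(1)\}, \tag{4}$$

*and under* **(Q)** *the $o(1)$ can be omitted. Every smooth criterion satisfies*

$$\bar Q(\theta)\ge cn\|u\|^2-Cnh^{2s}-C,\qquad |\bar Q(\theta)|\le Cn\|u\|^2+C. \tag{5}$$

*Proof.* On $I^+$, $u$ is within $C\delta$ of a polynomial of degree $\ell$. Equivalence of norms on polynomials gives $ba_I^2\le C(b\delta^2+\int_Iu^2)$, and the first claim follows.

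After $I^+$ is rescaled to $[0,1]$, $u/a$ has bounded Hölder norm whenever $a_I\le a$. This gives the covering bound (van der Vaart & Wellner, 1996, theorem 2.7.1), and also $|u'|\le Ca_I/b$ on $I^+$. Then (4) follows from the uniform continuity of $D$, which is Lipschitz under **(Q)**.

Finally, $|d_i|\asymp|u(x_i)|$ and

$$\bar T_i\ge c|d_i|^2-C|d_i-\bar d_i|^2,\qquad |\bar T_i|\le C(|d_i|^2+|\bar d_i|^2).$$

For the first part of (5), use (3) and (4) with $\delta=(C_oh)^s$ and a large constant $C_o$. For the second, use (3) and $\sum|\bar d_i|^2\le C\sum|d_i|^2$. ∎

**Lemma 3**

*Assume* **(G1)**. *For a block $B$, let $\tilde R_B$ be the supremum of $|\sum_{x_j\in J}(H_j-EH_j)|$ over $\theta\in\Theta$ and intervals $J\subset B^+$. Then $\|\tilde R_B\|_{P,r}\le C_r\sqrt N$, and $|M_i-EM_i|\le C\tilde R_B/N$ for $x_i\in B$. With probability tending to one, $\sup_{i,\theta}|M_i-EM_i|\le N^{-1/3}$.*

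*Proof.* Apply lemma 1, locating $\theta$ to within $\epsilon$ and each end of $J$ to within $\lfloor\epsilon N\rfloor$ design points. The second claim follows by summation by parts, and the third by Markov's inequality with large $r$. ∎

**Lemma 4**

*Under* **(G1)**–**(G3)** *there is a smooth criterion $Q$ such that, with probability tending to one, $|Q_{\rm SEL}-Q|\le1$ at both $\theta_o$ and the SEL estimator. Under* **(Q)**, *with probability tending to one, each of the three criteria equals a smooth criterion on all of $\Theta$.*

*Proof.* Under **(Q)**, lemma 3 keeps all $q+A_i$ in a fixed compact subinterval of $(0,1)$. It suffices to modify $\varphi(A)/A^2$ away from this range, keeping it even if $q=1/2$.

For the first claim, take $\iota=\min(\eta,1-\eta)/50$ and $k\ge2/\iota$. Work on the event of lemma 3 intersected with $\{\max_j\Gamma(y_j)\le n^\iota\}$, whose probability tends to one. Let $V_i$ be the $i$th term of $Q_{\rm SEL}$, and put $g_i(\alpha)=\sum_jw_{ji}\log(1+\alpha^\top G_j)$. If all $1+\alpha^\top G_j$ are positive, Jensen's inequality gives $V_i\ge g_i(\alpha)$, with equality at a stationary point. Choosing $\alpha=n^{-2\iota}A_i/2$ yields

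$$V_i\ge n^{-2\iota}|A_i|^2/4 . \tag{6}$$

Call $\theta$ regular if, for all $i$, $|A_i|\le n^{-3\iota}$ and the eigenvalues of $S_i$ exceed half the bound in **(G3)**. For regular $\theta$, $g_i$ has an interior maximum on $|\alpha|\le n^{-2\iota}$. On this ball, replacing the logarithm by its Taylor polynomial of degree $k$ changes $g_i$ by at most $n^{-2}$. The result is a polynomial $P(\alpha,M_i)=\alpha^\top A_i-\alpha^\top S_i\alpha/2+\cdots$.

Consider the compact set of bounded $M$ with $A=0$ and $S$ satisfying the eigenvalue bound. Near this set, the implicit function theorem gives a smooth local maximizer $\alpha(M)=O(|A|)$ of $P$. The maximum has the form $A^\top\Lambda(M)A$, with $\Lambda=S^{-1}/2$ at $A=0$. Extend $\Lambda$ by a smooth cut-off. Then $|V_i-\Phi(M_i)|\le n^{-2}$ at regular $\theta$.

The point $\theta_o$ is regular, so $Q_{\rm SEL}(\theta_o)\le CnN^{-2/3}$. By (6), lemma 3 and (5),

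$$\|\hat\theta-\theta_o\|^2\le C(n^{2\iota}N^{-2/3}+h^{2s}).$$

Bounded Lipschitz functions satisfy $\|u\|_\infty^3\le C\|u\|^2$. Hence $\|\hat\theta-\theta_o\|_\infty\le Cn^{-10\iota}$, and $\hat\theta$ is regular by **(G1)** and lemma 3. ∎

From now on $Q$ is a smooth criterion. In lemmas 5–7 we assume that $\eta>\eta_1$, $\delta\to0$ and $\liminf\delta n^{s/(2s+1)}>0$. Then $m$ grows at least as a power of $n$, and $nb\delta\to\infty$. Put $\rho_i(\theta)=ET_i(\theta)-\bar T_i(\theta)$, and decompose

$$Q(\theta)-Q(\theta_o)=\bar Q(\theta)+\sum_i\{\rho_i(\theta)-\rho_i(\theta_o)\}+\sum_IZ_I(\theta), \tag{7}$$

where $Z_I$ is $\sum_{x_i\in I}\{T_i(\theta)-T_i(\theta_o)\}$ minus its mean.

Under **(Q)**, let $\beta_n=0$ if $q=1/2$. Otherwise let $\beta_n=N^{-2}$ for SEL and LC and $\beta_n=N^{-1}$ for EGLS, and let $u^*$ be the corresponding limit function in theorem 3.

**Lemma 5**

*Under* **(G1)**, *$|\rho_i(\theta)-\rho_i(\theta_o)|\le Ca_I/N$ for $x_i\in I$. Under* **(Q)**, *uniformly in $i$ and $\theta$,*

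$$\rho_i(\theta)-\rho_i(\theta_o)=-\mu_id_i/v+o(a_I^2+\beta_n^2). \tag{8}$$

*Here $\mu_i$ does not depend on $\theta$ and $|\mu_i|\le C\beta_n$. If $q\ne1/2$, then $\mu_i=\beta_n\{f_e(0|x_i)u^*(x_i)+o(1)\}$ uniformly for $x_i\in[h,1-h]$.*

*Proof.* Expand $T_i$ about $EM_i$. Since $\|M_i-EM_i\|_{P,r}\le C_rN^{-1/2}$, a fixed order of expansion makes the expected remainder $O(n^{-3})$.

Every retained term of $\rho_i$ is a smooth function of the means multiplied by a non-empty product of cumulants. These have the form $\sum_jw_{ji}^r\operatorname{cum}_r(H_j)$ or, for LC, $w_{ii}^{r-1}\operatorname{cum}_r(G_i)$, with $r\ge2$. By **(G1)** the moments of $H_j$ are Lipschitz in $\theta(x_j)$. This proves the first claim.

Under **(Q)**, the retained sum is a function of $(d_j)$ with Lipschitz constant $C/N$ for the maximum norm. By (4), replacing every $d_j$ in the window by $d=d_i$ costs $O(a_I/(nb))=o(a_I^2)$. Put $F=q+d$, $V=F(1-F)$ and $\omega_r=\sum_jw_{ji}^r$. The terms of orders $N^{-1}$ and $N^{-2}$ are then

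$$\begin{aligned}
&\Big\{\frac{\omega_2}2+\lambda(w_{ii}-\omega_2)\Big\}V\varphi''(d)
+\Big\{\frac{\omega_3}6+\frac\lambda2(w_{ii}^2-\omega_3)\Big\}V(1-2F)\varphi'''(d)\\
&\qquad+\Big\{\frac{\omega_2^2}8+\frac\lambda2\omega_2(w_{ii}-\omega_2)\Big\}V^2\varphi''''(d).
\end{aligned} \tag{9}$$

The other retained terms have derivative $O(N^{-3})$ in $d$.

For SEL and LC, the three functions of $d$ in (9) equal $1$, $4-1/V$ and $2/V-6$. Hence (9) is a constant plus $\chi_i/V$, where

$$\chi_i=\frac{\omega_2^2}4-\frac{\omega_3}6+\lambda\Big\{\omega_2(w_{ii}-\omega_2)-\frac{w_{ii}^2-\omega_3}2\Big\}.$$

For $q\ne1/2$, differentiation at $d=0$ gives (8) with $\mu_i=\chi_i(1-2q)/v$.

For EGLS, $\varphi'''(0)=-3(1-2q)/v^2$. The first term of (9) then gives $\mu_i=\omega_2(1-2q)$.

The limits follow from $\omega_r\sim\kappa_r\{Nf(x_i)\}^{1-r}$ and $w_{ii}\sim K(0)/\{Nf(x_i)\}$. If $q=1/2$, the whole retained sum is even in $d$, so its increment is $O(d^2/N)$. ∎

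Define

$$\tau=(nN\delta^{3+1/s})^{-1/2}+(n\delta^{2+1/s})^{-1/2}.$$

**Lemma 6**

*Assume* **(G1)** *and* **(G2)**. *For $\delta\le a\le C$,*

$$\Big\|\sup_{a_I\le a}|Z_I|\Big\|_{P,r}\le C_r\,nba^2\{\tau\delta/a+m^{-1/2}\}. \tag{10}$$

*There is a random variable $\xi$ with $E\xi^4\le C$ such that, uniformly in $\theta\in\Theta$,*

$$\sum_I|Z_I(\theta)|\le n\{\xi\tau\delta^{1/2}\nu^{3/2}+o_p(1)\nu^2\}. \tag{11}$$

*Proof.* Divide $I$ into blocks $B$, and put $T_B=\sum_{x_i\in B}T_i$. Let $R$ be the supremum of $|\sum_{x_j\in J}G_j(\theta)|$ over intervals $J\subset B^+$ and $\theta$ with $a_I\le a$. Summation by parts gives $|A_i|\le CR/N$ for $x_i\in B$. For any two such $\theta,\theta'$,

$$|T_B(\theta)-T_B(\theta')|\le C\frac RN\sum_{x_j\in B^+}|H_j(\theta)-H_j(\theta')| . \tag{12}$$

For $T_i=\Phi(M_i)$ this follows from $|\nabla\Phi|\le C|A|$. For LC, write

$$T_i=(\varphi-A\varphi')(A_i)+G_i\{\varphi'(A_i)-A_i/v\}+G_iA_i/v .$$

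The first two functions of $A_i$, and their derivatives, are $O(|A_i|)$, so they obey (12). The increment of $\sum_{x_i\in B}G_iA_i$ is

$$\sum_{x_i\in B}\{G_i(\theta)-G_i(\theta')\}A_i(\theta)+\sum_j\{G_j(\theta)-G_j(\theta')\}\sum_{x_i\in B}w_j(x_i)G_i(\theta').$$

The innermost sum is $O(R/N)$, because $w_j(\cdot)$ has variation $O(1/N)$ on $B$. This proves (12).

Consider a set from lemma 2 of diameter $\epsilon a$, and let $U_j$ be the oscillation of $H_j$ on it. By **(G1)**, $E[U_j^l\Gamma(y_j)^r]\le C\epsilon a$ for fixed $l\ge1$ and $r$. This bound with $\epsilon=1$, together with the maximal inequality for partial sums at $\theta_o$, gives $\|R\|_{P,r}\le C(\sqrt N+Na)$.

Expand $(\sum_jU_j)^r$. Each product involves at most $r$ observations. Deleting them changes $R$ by at most the sum of their $\Gamma(y_j)$, and makes it independent of the product. Therefore

$$E(\operatorname{osc}T_B)^r\le C(1+\sqrt Na)^rN^{-r/2}\{(N\epsilon a)^r+N\epsilon a\}. \tag{13}$$

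The case $\epsilon=1$ bounds the envelope of $T_B(\theta)-T_B(\theta_o)$ in the same way.

Taking every fourth block gives four families, each of independent processes. Apply lemma 1 to each, with $\sigma^2=Cm(1+\sqrt Na)^2(Na^2+a)$. The envelope term is $O(\sigma)$ because $mNa=nba\ge1$. Moreover

$$\sigma\le C\{(ma)^{1/2}+(nb)^{1/2}a+m^{-1/2}nba^2\},$$

which gives (10).

Now put

$$\xi_I=\sup_\theta\frac{|Z_I(\theta)|}{nba_I^2\{\tau(\delta/a_I)^{1/2}+m^{-1/4}\}} .$$

Using (10) at the $O(\log n)$ values $a=2^l\delta$, we obtain $\|\xi_I\|_{P,r}\le C_r\sum_l(2^{-l/2}+m^{-1/4})\le C_r$. With $r$ large, this implies $m^{-1/4}\max_I\xi_I=o_p(1)$. Hölder's inequality and lemma 2 give (11), with $\xi=C(\sum_Ib\xi_I^4)^{1/4}$. ∎

*Proof of theorem 1.* By lemma 4 we may assume that $Q(\hat\theta)\le Q(\theta_o)+3$.

If $\eta\le\eta_1$, lemma 3 gives $\sum_i\sup_\theta|A_i-\bar d_i|^2=O_p(n/N)$. Since $\Phi\asymp|A|^2$, it follows that $\bar Q(\hat\theta)=O_p(n/N)$. By (5), the error is $O_p(N^{-1/2}+h^s)=O_p(h^s)$.

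If $\eta>\eta_1$, take $\delta=\delta_n$, so that $\tau\le2$. Insert (5), lemma 5 and (11) into (7). At $\hat\theta$ this gives

$$\{c-o_p(1)\}\nu^2\le C\delta_n^2+C\nu/N+2\xi\delta_n^{1/2}\nu^{3/2}. \tag{14}$$

Hence $\nu=O_p(\delta_n+1/N)$. The result follows because $(nN)^{-s/(3s+1)}$ is a weighted geometric mean of $n^{-s/(2s+1)}$ and $1/N$. ∎

*Proof of proposition 1.* Theorem 1 covers $\eta=\eta_1$, so let $\eta>\eta_1$. Here $U_j\le C\epsilon a\Gamma(y_j)^k$. The last term in (13) therefore disappears, and with it the first term of $\tau$.

The empirical likelihood and the construction in lemma 4 are invariant under $G\mapsto-G$, so $\Phi$ can be chosen invariant too. By the symmetry of the errors, the retained sum in lemma 5 is an even function of the vector $(u(x_j))_j$. Its second derivative is $O(1/N)$ for the maximum norm. Hence $\rho_i(\theta)-\rho_i(\theta_o)=o(a_I^2)$.

Thus (14) holds with $n^{-s/(2s+1)}$ in place of $\delta_n$ and without the term $\nu/N$. ∎

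We assume **(Q)** from now on. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$. For an interval $I$ with left end $x_I$, put

$$u_I(x)=c_1\delta\,\psi((x-x_I)/b),\qquad \Delta_I=Q(\theta_o+u_I)-Q(\theta_o).$$

Choose the constant $c_1$ so small that any sum of distinct $u_I$ has Hölder norm at most $L_o$.

**Lemma 7**

$\operatorname{var}\Delta_I\ge c(nb\delta^2\tau)^2$.

*Proof.* On $\{-q,1-q\}^n$, the function (2) of $(G_j)$ agrees with a multilinear polynomial. Let $\gamma_j(d)$ and $\gamma_{jl}(d)$, $j\ne l$, be its first and mixed second derivatives at $d=(d_j)$.

Take $\theta=\theta_o+u_I$, and put $\tilde G_j=G_j(\theta)-d_j$ and $G_j^o=G_j(\theta_o)$. The first and second order components in the orthogonal Hoeffding decomposition of $\Delta_I$ are

$$\gamma_j(d)\tilde G_j-\gamma_j(0)G_j^o,\qquad \gamma_{jl}(d)\tilde G_j\tilde G_l-\gamma_{jl}(0)G_j^oG_l^o . \tag{15}$$

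Regarded as a function of real arguments, (2) has mixed derivative

$$\sum_iw_{ji}w_{li}\{(1-2\lambda)\varphi''(A_i)+\lambda(G_i-A_i)\varphi'''(A_i)\}+\lambda\{w_{lj}\varphi''(A_j)+w_{jl}\varphi''(A_l)\}.$$

We obtain $\gamma_{jl}$ by integrating this over $(G_j,G_l)\in[-q,1-q]^2$ and taking expectations in the other coordinates. Here $E|A_i|=o(1)$ and $EG_i=o(1)$, and the terms $i=j,l$ of the sum are $O(N^{-2})$. Hence, uniformly for $0\le t\le1$,

$$\gamma_{jl}(td)=\Pi_{jl}/v+o(1/N),\qquad \Pi_{jl}=(1-2\lambda)\sum_iw_{ji}w_{li}+\lambda(w_{jl}+w_{lj}).$$

Both $\gamma_{jl}$ and $\Pi_{jl}$ vanish when $|x_j-x_l|>2h$. Also $|\Pi_{jl}|\le C/N$ and $\sum_l\Pi_{jl}=\lambda+(1-\lambda)\sum_iw_{ji}\ge c$.

Fix one of the at least $cnb$ indices $j$ with $u_I(x_j)=c_1\delta$, so that $d_j\asymp\delta$. Integration over $t$ together with (4), and the Cauchy–Schwarz inequality, give respectively

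$$\gamma_j(d)-\gamma_j(0)\ge c\delta,\qquad \sum_{l\ne j}\gamma_{jl}(d)^2\ge c/N .$$

The squared $L_2$ distance from $G_j^o$ to the span of $\tilde G_j-G_j^o$ is $v-O(\delta)$. So the first component in (15) has variance at least $c\delta^2$.

The squared correlation of $\tilde G_j$ and $G_j^o$ is

$$\frac{q(1-q-d_j)}{(q+d_j)(1-q)}\le1-d_j .$$

So the second component in (15) has variance at least $c\delta\gamma_{jl}(d)^2$, whatever the value of $\gamma_{jl}(0)$.

Summing gives $\operatorname{var}\Delta_I\ge cnb(\delta^2+\delta/N)$, which is the claim. ∎

*Proof of theorem 2.* Using (8) in the derivation of (14), we obtain, for every $\eta>\eta_1$,

$$\|\hat\theta-\theta_o\|=O_p(\delta_n+\beta_n). \tag{16}$$

In the three listed cases $\beta_n\le C\delta_n$, which proves the upper bound.

For the lower bound take $\delta=\epsilon\delta_n$, with $0<\epsilon\le1$ fixed. Then

$$\tau\ge\epsilon^{-1-1/(2s)},\qquad \tau\delta^2\le2\epsilon^{(s-1)/(2s)}\delta_n^2 . \tag{17}$$

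We first show that the criterion can be lowered by $cn\delta_n^2$. By (10), $\|\Delta_I-E\Delta_I\|_{P,4}\le Cnb\delta^2\tau$. Lemma 7 and the inequality $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}$ give $E|\Delta_I-E\Delta_I|\ge cnb\delta^2\tau$. By (8), $|E\Delta_I|\le Cnb\delta^2/\epsilon$. The negative part of $\Delta_I$ thus satisfies

$$E\Delta_I^-\ge nb\delta^2(c\tau-C/\epsilon).$$

By (17) we can fix $\epsilon$ so small that the bracket exceeds $c\tau/2$.

Since $h=o(b)$, the $\Delta_I$ are independent, and the effects of the different $u_I$ on $Q$ add. Add to $\theta_o$ those $u_I$ for which $\Delta_I<0$. The resulting function lies in $\Theta$. There are $1/b\to\infty$ intervals, so Chebyshev's inequality gives a constant $c_2>0$ such that

$$P\Big\{\inf_\Theta Q\le Q(\theta_o)-c_2n\delta_n^2\Big\}\to1 . \tag{18}$$

Now keep $c_2$ fixed and let $\epsilon$ be arbitrary. Uniformly over $\|u\|\le\epsilon\delta_n$, relations (5), (7), (8), (11) and (17) give

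$$|Q(\theta)-Q(\theta_o)|\le n\delta_n^2\{C\epsilon+C\xi\epsilon^{(s-1)/(2s)}+o_p(1)\}.$$

Here $s>1$, $n\delta_n^2\to\infty$, and the bound on $E\xi^4$ does not depend on $\epsilon$. Comparison with (18) yields

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}P\{\|\hat\theta-\theta_o\|\le\epsilon\delta_n\}=0 .\qquad ∎$$

*Proof of theorem 3.* Now $\delta_n=o(\beta_n)$, and (16) shows that $\hat u=\hat\theta-\theta_o$ has norm $O_p(\beta_n)$. Take $\delta=\delta_n$, and write $\|g\|_*^2=n^{-1}\sum_if_e(0|x_i)^2g(x_i)^2$.

Work on a set $\|u\|\le C'\beta_n$, with $C'$ fixed. There $\|u\|_\infty\to0$, so $d_i=f_e(0|x_i)u(x_i)(1+o(1))$. By (4), $\bar Q=\sum_id_i^2/(2v)+o(n\beta_n^2)$. Only $o(n)$ design points lie outside $[h,1-h]$. Therefore (7), (8) and (11) give, uniformly on this set,

$$Q(\theta)-Q(\theta_o)=\frac{n\beta_n^2}{2v}\big\{\|u/\beta_n-u^*\|_*^2-\|u^*\|_*^2+o_p(1)\big\}.$$

Let $g$ be smooth with compact support in $(0,1)$. Then $\theta_o+\beta_ng\in\Theta$ for large $n$, and hence $\|\hat u/\beta_n-u^*\|_*\le\|g-u^*\|_*+o_p(1)$. Applying (3) to $\hat u-\beta_ng$ gives

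$$\|\hat u/\beta_n-u^*\|\le C\|g-u^*\|+o_p(1).$$

Let $g$ approach $u^*$ in $L_2$. ∎

*Proof of theorem 4.* Take $\delta=(2h)^s$, so that each $I$ is a block. Put $A(x)=\sum_jw_j(x)G_j$. Since $K$ and $K'$ have bounded variation, summation by parts gives

$$|A(x)|+h|A'(x)|\le C(a_I+\tilde R_I/N)$$

almost everywhere on $I$. A second summation by parts gives

$$\Big|\sum_{x_i\in I}(G_i-d_i)\varphi'(A_i)\Big|\le C\tilde R_I(a_I+\tilde R_I/N).$$

The rest of $\sum_{x_i\in I}(T_i-\bar T_i)$ has the same bound, by the mean value theorem and lemma 3. Summing over $I$ with the Cauchy–Schwarz inequality, we obtain, uniformly in $\theta$,

$$|Q(\theta)-\bar Q(\theta)|\le O_p(n)\{N^{-1/2}(\|u\|+h^s)+N^{-1}\}. \tag{19}$$

For $\eta\le\eta_1$ we have $N^{-1/2}\le Ch^s$, so (5) and (19) give the upper bound.

Now let $\eta<\eta_1$ and $\lambda=1$. The right side of (19) is then $o_p(nh^{2s})$ on $\|u\|\le Ch^s$. Choose $\omega$ with $\int K(z)\cos(\omega z)\,dz=-\kappa<0$, and put

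$$u(x)=c_3h^s\psi(x)\cos(\omega x/h).$$

For small $c_3$, $\theta_o+u\in\Theta$. We have $d_i=f_e(0|x_i)u(x_i)+o(h^s)$. The regularity of the design and the symmetry of $K$ give $\bar d_i=-\kappa d_i+o(h^s)$. Hence

$$\bar T_i=(d_i\bar d_i-\bar d_i^{\,2}/2)/v+o(h^{2s})\le-\kappa d_i^2/v+o(h^{2s}).$$

It follows that $\inf_\Theta Q\le-cnh^{2s}$ with probability tending to one.

On the other hand, (5) and (19) give $|Q(\theta)|\le nh^{2s}\{C\epsilon^2+o_p(1)\}$ uniformly on $\|u\|\le\epsilon h^s$. For a small fixed $\epsilon$, the estimator therefore lies outside this ball with probability tending to one. ∎
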